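\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
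\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Combined Optimal Stopping / Stochastic Control with $\cE^f$-expectations
and a Borel Terminal Reward:\\ Exact Dynamic Programming, and a PDE Characterization
in the Nondegenerate Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a mixed control/stopping problem for a jump diffusion in $\R^d$ with bounded jumps and
time-independent Lipschitz coefficients. The rewards have polynomial growth and are evaluated by the
monotone nonlinear expectation of a Lipschitz BSDE with jumps. Dumitrescu, Quenez and Sulem
obtained a \emph{weak} dynamic programming principle (DPP) for this problem, in terms of the
semicontinuous envelopes of the value function $u$. We first show that $u$ itself satisfies the
DPP, with equality, as soon as the stopping and terminal rewards are upper semianalytic.
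Our main result assumes in addition a nondegenerate diffusion matrix, a continuous stopping
reward, and a driver which is uniformly continuous on bounded sets. For \emph{every Borel}
terminal reward $g$, we prove that $u$ is then continuous before the horizon $T$ and is determined
by the Hamilton--Jacobi--Bellman variational inequality. It is the supremum of the subsolutions,
and also the infimum of the continuous supersolutions $v$ such that
$\liminf_{t\uparrow T}v(t,x)\ge g(x)$ for all $x$. An example shows that in the degenerate case the
equation determines neither $u$ nor its upper envelope, even if $g$ is upper semicontinuous.
\end{abstract}

\bigskip
\textbf{Key-words:} mixed optimal control/stopping, $\cE^f$-expectation, BSDE with jumps,
dynamic programming principle, Borel reward, Hamilton--Jacobi--Bellman variational inequality,
viscosity solution, Choquet capacity.

\section{Introduction}

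A Markovian problem of combined control and stopping under a nonlinear expectation has the form
\begin{equation}\label{intro}
u(0,x)=\sup_{\alpha}\sup_{\tau\le T}\cE^{\alpha}_{0,\tau}
\big[h(\tau,X^\alpha_\tau)\one_{\tau<T}+g(X^\alpha_T)\one_{\tau=T}\big].
\end{equation}
Here $X^\alpha$ is a controlled jump diffusion starting from $x$, and $\cE^\alpha$ is induced by a
backward stochastic differential equation (BSDE) with jumps. The dynamic programming principle
(DPP) is the statement that, for each stopping time $\theta\le T$,
\begin{equation}\label{introdpp}
u(0,x)=\sup_{\alpha}\sup_{\tau\le T}\cE^{\alpha}_{0,\tau\wedge\theta}
\big[h(\tau,X^\alpha_\tau)\one_{\tau<\theta}+u(\theta,X^\alpha_\theta)\one_{\tau\ge\theta}\big].
\end{equation}
For regular rewards, this principle serves to identify $u$ as the unique viscosity solution of a
Hamilton--Jacobi--Bellman variational inequality (HJBVI). For irregular rewards, two questions
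arise: does \eqref{introdpp} hold, and does the HJBVI still determine $u$?

Bouchard and Touzi (2011) \cite{BT} introduced a \emph{weak} DPP, in which \eqref{introdpp} is
replaced by two inequalities involving the upper and lower semicontinuous (u.s.c.\ and l.s.c.)
envelopes $u^*$ and $u_*$. Dumitrescu, Quenez and Sulem (2016) \cite{DQS} proved such a principle
for Problem \eqref{intro}, with a scalar state, a continuous $h$ which is Lipschitz in $x$, and a
Borel $g$. They deduced that $u^*$ is a subsolution and $u_*$ a supersolution of the HJBVI. In
\cite{DQS2} they obtained the exact principle for Lipschitz rewards. Exact principles for
measurable rewards have been derived from selection theorems by El Karoui and Tan (2013) \cite{ET}
for control and stopping under a linear expectation. For BSDEs they are due to Possama\"i, Tan and
Zhou (2018) \cite{PTZ} and, with jumps, to Possama\"i, Rodrigues and Saplaouras (2026) \cite{PRS}.
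The last two papers optimize over families of laws, with no stopping decision.

Much less is known about the second question. As pointed out in \cite[Remark 4.5]{DQS}, the
viscosity properties of $u^*$ and $u_*$ do not single out $u$. If $g$ is l.s.c., then $u$ is the
smallest supersolution (see that remark and \cite{DQS2}). In deterministic control with $g$ u.s.c.,
the envelope $u^*$ is characterized through the equation, by the works of Barles and Perthame
(1987) \cite{BP} and Barron and Jensen (1991) \cite{BJ}. The study of stochastic analogues is
proposed in \cite{DQS}. For nondegenerate diffusions, Criens and Niemann (2022) \cite{CN} proved in
the scalar case that bounded u.s.c.\ rewards give continuous value functions. Criens, Park and Park
(2026) \cite{CPP} identified value functions as minimal supersolutions of elliptic Dirichlet
problems with measurable coefficients and continuous boundary data.

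In this paper we treat both questions, in any dimension, under the hypotheses of \cite{DQS} on the
dynamics, the driver and the growth of the rewards. We first prove \eqref{introdpp} when $h$ and $g$
are merely upper semianalytic (Theorem \ref{DPP}). This contains the weak DPP of \cite{DQS}. The
proof follows the selection method of the works above.

Our main result is Theorem \ref{main}. Suppose moreover that $\sigma\sigma^\top$ is invertible,
where $\sigma$ is the diffusion coefficient, that $h$ is continuous, and that the driver is
uniformly continuous on bounded sets. Then, for every Borel $g$, the function $u$ is a continuous
solution of the HJBVI on $[0,T)\times\R^d$, and on this set
\begin{align*}
u&=\sup\big\{w:\ w\text{ u.s.c.\ subsolution},\ w(T,\cdot)\le g\vee h(T,\cdot)\big\}\\
 &=\inf\big\{v:\ v\text{ continuous supersolution},\
   \liminf_{t\uparrow T}v(t,x)\ge g(x)\text{ for all }x\big\},
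\end{align*}
where $w$ and $v$ range over functions of polynomial growth. The volatility and the jumps may be
controlled, the jumps may have infinite activity, and no convexity is assumed. To our knowledge, this
characterization is new for controlled volatility even with a linear expectation and without jumps or
stopping. Nondegeneracy cannot be omitted: we give two degenerate scalar problems with the same HJBVI
and the same u.s.c.\ reward whose envelopes $u^*$ differ (Proposition \ref{counter}). So no
characterization of Barron--Jensen type is possible in the full generality of \cite{DQS}.

The difficulty is that no measure dominating the laws of the $X^\alpha_T$ is available, so
that exceptional sets must be handled for all controls at once. We prove a density theorem, by which
$u$ satisfies the terminal inequality outside a set charged by none of these laws. We then
prove that such a set lies in an open set whose probability is small uniformly in the control.

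Section \ref{sec2} sets up the problem and Section \ref{sec3} contains the exact DPP. In Section
\ref{sec4} we establish the two results just mentioned, after a smoothing estimate. Section
\ref{sec5} gives the characterization of $u$ and the counterexample. A comparison principle for the
HJBVI is proved in the Appendix.

\section{Formulation of the mixed problem}\label{sec2}

Let $\Omega$ be the space of right-continuous paths with left limits from $\R_+$ to $\R^{m+n}$
starting at $0$. Under $P$, the first $m$ coordinates form a Brownian motion $W$. The others
form an independent pure jump L\'evy process with L\'evy measure $\nu$ on $\bE:=\R^n\setminus\{0\}$,
jump measure $N$ and compensated measure $\tilde N$. Let $(\cF_s)$ be the completed natural
filtration. We use Borel versions of random variables, and versions of predictable processes and
stopping times relative to the uncompleted right-continuous filtration (see \cite[Chap.~IV]{DM}).
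The predictable $\sigma$-algebra $\mathcal P$ of that filtration is countably generated. We write
$L^2_\nu$ for $L^2(\bE,\nu)$, $\|\cdot\|_\nu$ for its norm, and $B_R$ for the closed ball of
radius $R$ centered at $0$. Constants $C$ may change from line to line.

Fix $T>0$ and a nonempty compact subset $\bA$ of a Euclidean space. Let $\cA$ be the set of
$\bA$-valued predictable processes. For $x\in\R^d$ and $\alpha\in\cA$, the state $X=X^{x,\alpha}$ solves
\begin{equation}\label{sde}
dX_s=b(X_s,\alpha_s)ds+\sigma(X_s,\alpha_s)dW_s+\int_\bE\beta(X_{s-},\alpha_s,e)\tilde N(ds,de),
\qquad X_0=x.
\end{equation}
The following hypothesis is in force throughout.

\begin{assumption}\label{H1}
There exist $\Psi\in L^2_\nu$ and $\varpi(x):=C(1+|x|^p)$, with $p\ge1$, such that:
\begin{itemize}
\item[(i)] $b$ and $\sigma$ are Lipschitz on $\R^d\times\bA$. The map $\beta$ is bounded and Borel,
$|\beta(x,a,e)|\le\Psi(e)$, and $\beta(\cdot,\cdot,e)$ is Lipschitz with constant $\Psi(e)$.
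\item[(ii)] The driver $f:\bA\times[0,T]\times\R^d\times\R\times\R^m\times L^2_\nu\to\R$ is Borel and
Lipschitz in $(a,x,y,z,k)$, uniformly in $t$. Moreover $|f(a,t,x,0,0,0)|\le\varpi(x)$ and
\[
f(a,t,x,y,z,k')-f(a,t,x,y,z,k)\ge\langle\gamma,k'-k\rangle_\nu ,
\]
where $\gamma=\gamma(a,t,x,y,z,k,k')\in L^2_\nu$ is Borel, with $\gamma\ge-1$ and $|\gamma|\le\Psi$.
\item[(iii)] The rewards $h:[0,T]\times\R^d\to\R$ and $g:\R^d\to\R$ are upper semianalytic, and
$|h(t,x)|+|g(x)|\le\varpi(x)$.
\end{itemize}
\end{assumption}

Recall that $g$ is upper semianalytic if the sets $\{g>c\}$ are analytic. Borel functions have this
property, and it implies universal measurability. For $q\ge2$ and $r\le T$, we have the usual estimates
\begin{equation}\label{moments}
\begin{gathered}
\E\sup_{s\le r}|X^{x,\alpha}_s-x|^q\le C_q\,r\,(1+|x|^q),\\
\E\sup_{s\le T}|X^{x,\alpha}_s-X^{x',\alpha'}_s|^2\le C|x-x'|^2+C\,\E\int_0^T|\alpha_s-\alpha'_s|^2ds .
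\end{gathered}
\end{equation}

For the problem starting at time $t$, we let $s$ denote the time elapsed since $t$. Let $\cT_t$ be
the set of stopping times with values in $[0,T-t]$. For $\tau\in\cT_t$ and $\xi\in L^2(\cF_\tau)$, set
$\cE^{t,x,\alpha}_{s,\tau}[\xi]:=Y_s$, where $(Y,Z,K)$ is the square integrable solution on $[0,\tau]$ of
\begin{equation}\label{bsde}
-dY_s=f(\alpha_s,t+s,X^{x,\alpha}_s,Y_s,Z_s,K_s)ds-Z_s\cdot dW_s-\int_\bE K_s(e)\tilde N(ds,de),
\qquad Y_\tau=\xi .
\end{equation}
With $\bar h(t,x):=h(t,x)\one_{t<T}+g(x)\one_{t=T}$, the criterion and the value function are
\[
J(t,x,\alpha,\tau):=\cE^{t,x,\alpha}_{0,\tau}\big[\bar h(t+\tau,X^{x,\alpha}_\tau)\big],\qquad
u(t,x):=\sup_{\alpha\in\cA}\sup_{\tau\in\cT_t}J(t,x,\alpha,\tau).
\]
After a translation of time, this is the value function of \cite{DQS}.

We use the flow property $Y_0=\cE^{t,x,\alpha}_{0,\tau\wedge\theta}[Y_{\tau\wedge\theta}]$ and the
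following facts (see \cite{QS} and \cite[Lemma 4.1]{DQS}).
\begin{itemize}
\item \emph{Comparison.} Let $(Y',Z',K')$ solve a BSDE on $[0,\tau]$ with a square integrable driver
process $F$, and let $\eta\ge0$ be a constant. If $F_s\ge f(\alpha_s,t+s,X_s,Y'_s,Z'_s,K'_s)$ and
$Y'_\tau\ge\xi+\eta$, then $Y'_0\ge Y_0+e^{-CT}\eta$. The same holds with the inequalities
reversed and $\eta$ replaced by $-\eta$. In particular, $Y_0$ is nondecreasing in $\xi$.
\item \emph{Stability.} If $(Y',Z',K')$ corresponds to another Lipschitz driver $f'$ and a terminal
value $\xi'$, then $|Y_0-Y'_0|^2\le C\,\E[|\xi-\xi'|^2+\int_0^\tau|(f-f')(Y_s,Z_s,K_s)|^2ds]$.
\item \emph{A priori bound.} The driver process in \eqref{bsde} has $L^2(ds\otimes P)$-norm at most
$C(\varpi(x)+\|\xi\|_{L^2})$. Hence $|u|\le C\varpi$ and
\begin{equation}\label{short}
|Y_0-\E\xi|\le C\sqrt{T-t}\,\big(\varpi(x)+\|\xi\|_{L^2}\big).
\end{equation}
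\end{itemize}

For $r\le T$, let $\cU_r[\varphi]$ be the value function obtained when $(T,g)$ is replaced by
$(r,\varphi)$, and let
\[
S_r\varphi(x):=\sup_{\alpha\in\cA}\E\,\varphi(X^{x,\alpha}_r).
\]
By stability,
\begin{equation}\label{stab}
\big|\cU_r[\varphi]-\cU_r[\varphi']\big|(t,x)\le C\big(S_{r-t}|\varphi-\varphi'|^2(x)\big)^{1/2}.
\end{equation}
We say that functions converge \emph{tamely} if they converge locally uniformly and have a common
polynomial bound. By \eqref{moments} and \eqref{stab}, $S_r$ and $\cU_r$ preserve tame convergence,
uniformly in the time variables.

\section{Exact Dynamic Programming Principle}\label{sec3}

We first split the forward-backward system at a stopping time. We then select $\eps$-optimal
pairs $(\alpha,\tau)$ as measurable functions of the initial time and state. In this way
$\theta$ does not have to be discretized, which is the step where the envelopes enter in \cite{DQS}.

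\subsection{Splitting at a stopping time}

Let $\theta$ be a bounded stopping time. For $\omega,\omega'\in\Omega$, a process $H$ and a stopping
time $\tau$, set
\begin{gather*}
\omega^\theta:=\omega_{\theta(\omega)+\cdot}-\omega_{\theta(\omega)},\qquad
\omega\otimes\omega':=\omega_{\cdot\wedge\theta(\omega)}+\omega'_{(\cdot-\theta(\omega))^+},\\
H^\omega_s(\omega'):=H_{\theta(\omega)+s}(\omega\otimes\omega'),\qquad
\tau^\omega(\omega'):=(\tau(\omega\otimes\omega')-\theta(\omega))^+ .
\end{gather*}
Then $\tau^\omega$ is a stopping time. If $H$ is left-continuous and adapted, so is $H^\omega$. Hence
$H^\omega$ is predictable whenever $H$ is. By the strong Markov property, $\omega^\theta$ has law $P$ and
is independent of $\cF_\theta$. Thus, for $\cF_\theta$-measurable $\zeta$, the law of
$(\zeta(\omega),\omega\otimes\omega')$ under $P\otimes P$ is that of $(\zeta(\omega),\omega)$ under $P$.
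In particular,
\begin{equation}\label{concat}
\omega\otimes\omega'\text{ has law }P,\qquad\text{and}\qquad
\zeta(\omega\otimes\omega')=\zeta(\omega)\quad P\otimes P\text{-a.s.}
\end{equation}
The next lemma is a version at stopping times of \cite[Theorem 3.4]{DQS}. See \cite{CTT} for
diffusions with a linear expectation.

\begin{lemma}[Splitting property]\label{split}
Let $\alpha\in\cA$, $\theta,\tau\in\cT_t$ and $X=X^{x,\alpha}$. For almost every $\omega\in\{\theta\le\tau\}$,
\[
\cE^{t,x,\alpha}_{\theta,\tau}\big[\bar h(t+\tau,X_\tau)\big](\omega)
=J\big(t+\theta(\omega),X_\theta(\omega),\alpha^\omega,\tau^\omega\big).
\]
\end{lemma}

\begin{proof}
Let $H$ be a square integrable predictable integrand and $I$ its integral with respect to $W$ or
$\tilde N$. We claim that, for a.e.\ $\omega$, $I^\omega-I^\omega_0$ is the integral of $H^\omega$. For
elementary $H$ this is a pathwise identity. In general, choose elementary $H^j$ with
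$\sum_j\|H^j-H\|^2<\infty$, and let $I^j$ be their integrals. By \eqref{concat}, Fubini's theorem
and Doob's inequality, the series $\sum_j\|H^{j,\omega}-H^\omega\|^2$ and
$\sum_j\E\sup_s|I^{j,\omega}_s-I^\omega_s|^2$ converge for a.e.\ $\omega$. The claim follows on
letting $j\to\infty$.

Apply this to the integrals in \eqref{sde} and in \eqref{bsde}, with $\xi=\bar h(t+\tau,X_\tau)$.
By \eqref{concat}, for a.e.\ $\omega\in\{\theta\le\tau\}$ we have, almost surely,
\[
X^\omega_0=X_\theta(\omega),\qquad Y^\omega_0=Y_\theta(\omega),\qquad
Y^\omega_{\tau^\omega}=\bar h\big(t+\theta(\omega)+\tau^\omega,X^\omega_{\tau^\omega}\big).
\]
The processes $X^\omega$ and $Y^\omega$ are adapted, being sums of constants and of integrals of
predictable processes. So $X^\omega$ and $(Y^\omega,Z^\omega,K^\omega)$ are square integrable solutions of
\eqref{sde} and \eqref{bsde} for the data
$(t+\theta(\omega),X_\theta(\omega),\alpha^\omega,\tau^\omega)$. We conclude by uniqueness.
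\end{proof}

\subsection{Measurability of the value function and $\eps$-optimal controls}

We rely on two facts from \cite[Propositions 7.43, 7.47 and 7.50]{BS}. First, the probability measures
carried by a given analytic set form an analytic set. Second, let $\Gamma$ be an analytic subset of a
product of two Polish spaces and $\Phi$ a Borel function such that
$\sup\{\Phi(z,z'):(z,z')\in\Gamma\}$ is finite for each $z$. Then this supremum is upper semianalytic in $z$,
and for each $\eps>0$ it admits a universally measurable $\eps$-maximizer.

We encode a control and a stopping time in one process. Let $\Pi$ be the set of predictable
processes $\pi=(\alpha,\iota)$ on $[0,T]$ with values in $\bA\times\{0,1\}$. It is a closed subset of the
separable space $L^2(\mathcal P,ds\otimes P)$. Set
\[
\tau_t(\pi):=(T-t)\wedge\inf\Big\{s:\int_0^s\iota_r\,dr>0\Big\},\qquad
J(t,x,\pi):=J(t,x,\alpha,\tau_t(\pi)).
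\]
Each $\tau\in\cT_t$ is obtained by taking $\iota_s=\one_{s>\tau}$.

\begin{proposition}\label{select}
The function $u$ is upper semianalytic. Let $\eps>0$ and let $\mu$ be a probability measure on
$[0,T]\times\R^d$. There is a $\mathcal B([0,T]\times\R^d)\otimes\mathcal P$-measurable family $(\pi^z)$ in
$\Pi$ such that $J(z,\pi^z)\ge u(z)-\eps$ for $\mu$-almost every $z=(t,x)$.
\end{proposition}

\begin{proof}
Extend $f$ by $0$ after $T$. For $\xi\in L^2(\cF_T)$, the number
$\cE^{t,x,\alpha}_{0,\tau}[\E[\xi|\cF_\tau]]$ is the initial value of the BSDE on $[0,T]$ with terminal
value $\xi$ and driver $f(\alpha_s,t+s,X_s,\cdot)\one_{s\le\tau}$. By stability and \eqref{moments},
\begin{equation}\label{cont}
(t,x,\alpha,\tau,\xi)\mapsto\cE^{t,x,\alpha}_{0,\tau}\big[\E[\xi|\cF_\tau]\big]
\quad\text{is continuous for the $L^2$ topologies.}
\end{equation}
For the variable $t$, approximate $(\alpha,X,Y,Z,K)$ in $L^2$ by finitely valued processes, and use the
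Lipschitz property of $f$ and the continuity of translations in $L^2(ds)$.

Now take $\tau=\tau_t(\pi)$ and $X=X^{x,\alpha}$. The formulas
\[
\tau=\lim_j\int_0^{T-t}\Big(1-j\int_0^s\iota_r\,dr\Big)^+ds,\qquad
X_\tau=\lim_j\ j\int_\tau^{\tau+1/j}X_{s\wedge T}\,ds
\]
show that $(t,x,\pi)\mapsto(\tau,X_\tau)$ is Borel for convergence in probability. So the quantity in
\eqref{cont} is a Borel function $\Phi(t,x,\pi,\xi)$, and the law of $(t+\tau,X_\tau,\xi)$ is also a Borel
function of $(t,x,\pi,\xi)$. Since $\{(s,y,c):c\le\bar h(s,y)\}$ is analytic, so is
\[
\Gamma:=\{(t,x,\pi,\xi):\ \xi\le\bar h(t+\tau,X_\tau)\ \text{a.s.}\}.
\]
On $\Gamma$ we have $\Phi\le J(t,x,\pi)$, with equality for $\xi=\bar h(t+\tau,X_\tau)$. Hence $u(t,x)$ is the
supremum of $\Phi$ over the section of $\Gamma$ at $(t,x)$. It follows that $u$ is upper semianalytic, and
that there is a universally measurable map $z\mapsto\pi^z$ with $J(z,\pi^z)\ge u(z)-\eps$. This map defines
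an element of $L^2(\mu;L^2(\mathcal P))=L^2(\mu\otimes ds\otimes P)$. Any $\bA\times\{0,1\}$-valued
representative of this element is a family as required.
\end{proof}

\begin{proposition}[Existence of $\eps$-optimal continuations]\label{paste}
Let $\alpha\in\cA$, $\theta,\tau\in\cT_t$ and $\eps>0$. There exist $\alpha'\in\cA$ and $\tau'\in\cT_t$ such
that $\alpha'=\alpha$ on $[0,\theta]$, $\tau'=\tau$ on $\{\tau<\theta\}$, and, almost surely on $\{\tau\ge\theta\}$,
\[
\tau'\ge\theta,\qquad
\cE^{t,x,\alpha'}_{\theta,\tau'}\big[\bar h(t+\tau',X^{x,\alpha'}_{\tau'})\big]\ge u(t+\theta,X^{x,\alpha}_\theta)-\eps .
\]
\end{proposition}

\begin{proof}
Apply Proposition \ref{select} to the law of $\zeta:=(t+\theta,X^{x,\alpha}_\theta)$. Define $\pi'=(\alpha',\iota')$ by
\[
\pi'_s:=(\alpha_s,\one_{s>\tau})\quad\text{for }s\le\theta,\qquad
\pi'_s(\omega):=\pi^{\zeta(\omega)}_{s-\theta(\omega)}(\omega^\theta)\quad\text{for }s>\theta(\omega).
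\]
For Borel $\varphi$ and $G\in\cF_r$, the process $\varphi(\zeta)\one_G(\omega^\theta)\one_{s>\theta+r}$ is
left-continuous and adapted. By a monotone class argument, $\pi'$ is predictable. The stopping time
$\tau':=\tau_t(\pi')$ equals $\tau$ on $\{\tau<\theta\}$ and is at least $\theta$ elsewhere. By \eqref{concat}, for
a.e.\ $\omega\in\{\tau\ge\theta\}$ the pair $(\alpha'^{\,\omega},\tau'^{\,\omega})$ is the one encoded by
$\pi^{\zeta(\omega)}$. As $X^{x,\alpha'}=X^{x,\alpha}$ on $[0,\theta]$, Lemma \ref{split} gives the result.
\end{proof}

\subsection{An exact dynamic programming principle}

\begin{theorem}[Exact DPP]\label{DPP}
Under Assumption \ref{H1}, for each $(t,x)\in[0,T]\times\R^d$ and each family
$(\theta^\alpha)_{\alpha\in\cA}$ in $\cT_t$,
\[
u(t,x)=\sup_{\alpha\in\cA}\sup_{\tau\in\cT_t}\cE^{t,x,\alpha}_{0,\tau\wedge\theta^\alpha}
\Big[h(t+\tau,X^{x,\alpha}_\tau)\one_{\tau<\theta^\alpha}
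+u(t+\theta^\alpha,X^{x,\alpha}_{\theta^\alpha})\one_{\tau\ge\theta^\alpha}\Big].
\]
In particular, $u=\cU_r[u(r,\cdot)]$ on $[0,r]\times\R^d$ for each $r\le T$.
\end{theorem}

\begin{proof}
Fix $(\alpha,\tau)$ and write $\theta=\theta^\alpha$. Let $I(\alpha,\tau)$ be the quantity under the suprema. It
is well defined because $u$ is universally measurable with polynomial growth. Let $Y$ solve \eqref{bsde}
with $\xi=\bar h(t+\tau,X_\tau)$. By the flow property,
\[
J(t,x,\alpha,\tau)=\cE^{t,x,\alpha}_{0,\tau\wedge\theta}
\big[h(t+\tau,X_\tau)\one_{\tau<\theta}+Y_\theta\one_{\tau\ge\theta}\big].
\]
Lemma \ref{split} gives $Y_\theta\le u(t+\theta,X_\theta)$ on $\{\tau\ge\theta\}$, so
$J(t,x,\alpha,\tau)\le I(\alpha,\tau)$. Next, write the same identity for the pair $(\alpha',\tau')$ of Proposition
\ref{paste}, keeping the same $\theta$. The states and the drivers agree up to $\theta$, and
$\tau'\wedge\theta=\tau\wedge\theta$. By comparison and stability,
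$u(t,x)\ge J(t,x,\alpha',\tau')\ge I(\alpha,\tau)-C\eps$.
\end{proof}

\begin{remark}
Replacing $u$ by its envelopes on the right-hand side gives the two inequalities of
\cite[Theorem 3.14]{DQS}. These can be much weaker. If $b,\sigma,\beta,f,h$ vanish and $g=\one_{\mathbb Q}$, then
for $\theta<T-t$ they only say that $0\le u\le1$.
\end{remark}

\section{The controlled semigroup in the nondegenerate case}\label{sec4}

This section concerns the operators $S_r$ only, under the following hypothesis.

\begin{assumption}\label{H2}
The matrix $\sigma\sigma^\top(x,a)$ is invertible for all $(x,a)\in\R^d\times\bA$.
\end{assumption}

Let $\varphi$ be bounded and Borel, and $s+r\le T$. Apply Section \ref{sec3} with horizon $s+r$, $f=0$,
$h=-\|\varphi\|_\infty$ and $g=\varphi$. We get
\begin{equation}\label{semi}
S_{s+r}\varphi=S_sS_r\varphi,\qquad \E[\varphi(X^{x,\alpha}_{s+r})|\cF_s]\le S_r\varphi(X^{x,\alpha}_s).
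\end{equation}
Moreover, each $\alpha$ can be changed after time $s$ into a control $\alpha'$ such that
\begin{equation}\label{semi2}
\E\,\varphi(X^{x,\alpha'}_{s+r})\ge\E\,S_r\varphi(X^{x,\alpha}_s)-\eps .
\end{equation}

\subsection{A smoothing property}

The first lemma uses the reflection coupling of Lindvall and Rogers \cite{LR}.

\begin{lemma}\label{coupling}
For each $R>0$ there is a constant $C_R$ such that, for all bounded continuous $\varphi$,
\begin{equation}\label{lip}
|S_r\varphi(x)-S_r\varphi(y)|\le C_R\|\varphi\|_\infty\frac{|x-y|}{\sqrt r},\qquad x,y\in B_R,\quad 0<r\le T.
\end{equation}
\end{lemma}

\begin{proof}
By tame approximation we may take $\varphi$ Lipschitz. Choose $\lambda>0$ with $\sigma\sigma^\top\ge\lambda I$ on
$B_{R+2}\times\bA$, and $\ell_0\in(0,1]$ with $\mathrm{Lip}(\sigma)\ell_0\le\sqrt\lambda$. Put
$\ell:=\ell_0\sqrt{r/T}$. The estimate is obvious if $|x-y|\ge\ell$, so let $0<\eps<|x-y|<\ell$. Let $\alpha$ be
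constant on the intervals $(s_i,s_{i+1}]$ of a deterministic partition of $[0,r]$. Such controls are dense in $\cA$.
Write $X=X^{x,\alpha}$.

Let $X'$ start from $y$ and solve \eqref{sde} with the same $\alpha$ and $\tilde N$, and with $W$ replaced by
\[
W'_s:=\int_0^s\big(I-2\,n_ln_l^\top\one_{l\le\zeta}\big)dW_l .
\]
Here $D:=|X-X'|$, and $\zeta$ is the first time when $D\notin(\eps,\ell)$ or $|X|\ge R+1$. With
$\hat z_s:=(X_{s-}-X'_{s-})/D_{s-}$ and $\sigma^+:=\sigma^\top(\sigma\sigma^\top)^{-1}$, the vector $n_s$ is the unit vector
in the direction of $\sigma^+(X'_{s-},\alpha_s)\hat z_s$. Up to $\zeta$ the coefficients are Lipschitz in $X'$, so $X'$ is
well defined. By L\'evy's theorem, $W'$ is an $(\cF_s)$-Brownian motion. The increments of $(W',N)$ after $s_i$ are
therefore independent of $\cF_{s_i}$ and distributed as those of $(W,N)$. As the control is constant on each interval,
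conditioning successively at the times $s_i$ and using $S_sS_{s'}=S_{s+s'}$ gives
\begin{equation}\label{weakle}
\E\,\varphi(X'_r)\le S_r\varphi(y).
\end{equation}

Before $\zeta$, the diffusion coefficient of $X-X'$ is
$\Sigma=\sigma(X,\alpha)-\sigma(X',\alpha)+2\kappa\hat zn^\top$, where $\kappa=|\sigma^+\hat z|^{-1}\ge\sqrt\lambda$. Hence
$|\Sigma^\top\hat z|\ge\sqrt\lambda$ and $|(I-\hat z\hat z^\top)\Sigma|\le CD$. The jumps $\Delta$ of $X-X'$ satisfy
$|\Delta|\le D\Psi(e)$, and $|D\hat z+\Delta|-D-\hat z\cdot\Delta\le|\Delta|^2/(2D)$. Let
$\psi(\rho):=1-e^{-c\rho/\ell}$, which is increasing and concave. It\^o's formula applies up to $\zeta$ since
$D_{s-}\ge\eps$. It shows that the drift of $\psi(D)$ is at most
\[
CD\psi'(D)+\frac\lambda2\psi''(D)\le e^{-cD/\ell}\Big(Cc-\frac{\lambda c^2}{2\ell^2}\Big)\le-\frac{c'}{\ell^2},
\]
for constants $c,c'>0$ independent of $\ell$, with $c$ large enough. Therefore
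\[
\E\,\psi(D_{\zeta\wedge r})+c'\ell^{-2}\,\E[\zeta\wedge r]\le c|x-y|/\ell .
\]
Also $\E|X_{\zeta\wedge r}-x|^2\le C\,\E[\zeta\wedge r]$. So each of the events $\{\zeta>r\}$,
$\{D_{\zeta\wedge r}\ge\ell\}$ and $\{|X_{\zeta\wedge r}|\ge R+1\}$ has probability at most $C|x-y|/\sqrt r$.
Outside these events, $\zeta\le r$ and $D_\zeta\le\eps$. Since both processes are driven by the same noise after $\zeta$,
we then have $\E[D_r|\cF_\zeta]\le C\eps$. With \eqref{weakle}, this gives
\[
\E\,\varphi(X_r)\le S_r\varphi(y)+C\|\varphi\|_\infty|x-y|/\sqrt r+C\,\mathrm{Lip}(\varphi)\,\eps .
\]
Let $\eps\to0$, take the supremum over $\alpha$, and exchange $x$ and $y$.
\end{proof}

The set of laws of $X^{x,\alpha}_r$ is not assumed to be closed. The following continuity from above is therefore
obtained by pasting controls, and not by compactness.

\begin{proposition}\label{above}
Let $0<r\le T$.
\begin{itemize}
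\item[(i)] If continuous functions $\varphi_n$ with a common polynomial bound decrease to $\varphi$, then
$S_r\varphi_n\to S_r\varphi$ tamely.
\item[(ii)] Estimate \eqref{lip} holds for every bounded Borel $\varphi$. For every Borel $\varphi$ of polynomial
growth, $(r,x)\mapsto S_r\varphi(x)$ is continuous on $(0,T]\times\R^d$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By truncation and \eqref{moments}, we may assume that the $\varphi_n$ are uniformly bounded. For $s>0$ set
$v_s:=\lim_nS_s\varphi_n\ge S_s\varphi$. By \eqref{lip} the convergence is tame, so $S_{s'}v_s=v_{s+s'}$. Fix $x$ and
put $r_j:=2^{-j}r$. Apply \eqref{semi2} successively on the intervals $(r-r_{j-1},r-r_j]$, to the function $v_{r_j}$ and
with error $2^{-j}\eps$. This defines one control $\alpha$ such that
\[
\E\,v_{r_j}(X^{x,\alpha}_{r-r_j})\ge v_r(x)-\eps\qquad\text{for all }j.
\]
Now $v_{r_j}\le S_{r_j}\varphi_n$, which tends tamely to $\varphi_n$ as $j\to\infty$, and $X_{r-r_j}\to X_r$ a.s. Hence
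$\E\varphi_n(X_r)\ge v_r(x)-\eps$. Letting $n\to\infty$ gives $S_r\varphi(x)\ge v_r(x)-\eps$.

(ii) By (i), estimate \eqref{lip} holds for bounded u.s.c.\ functions. By Lusin's theorem, applied to each law of
$X^{x,\alpha}_r$, we have $S_r\varphi=\sup S_r\varphi'$, where $\varphi'$ ranges over the u.s.c.\ functions with
$-\|\varphi\|_\infty\le\varphi'\le\varphi$. This proves \eqref{lip} for bounded Borel $\varphi$. For joint continuity, write
$S_r\varphi=S_{r-s}(S_s\varphi)$ with $s>0$ small, where $S_s\varphi$ is continuous, and use \eqref{moments}. A function of
polynomial growth is the tame limit of its truncations.
\end{proof}

\subsection{Approximation of Borel sets by open sets}

Results of the following kind are known for sets of \emph{paths} in discrete time; see Maitra, Purves and
Sudderth \cite{MPS} and Vovk \cite{V}. We follow them in using capacitability. The crossing argument of Step 1
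below is modelled on the game-theoretic proof of L\'evy's zero-one law \cite{SVT}.

\begin{theorem}[Outer regularity]\label{outer}
Under Assumptions \ref{H1} and \ref{H2}, for each Borel set $G\subset\R^d$, $r\in(0,T]$ and $x\in\R^d$,
\[
S_r\one_G(x)=\inf\{S_r\one_O(x):\ O\text{ open},\ O\supset G\}.
\]
\end{theorem}

\begin{proof}
For an arbitrary set $G$, denote the infimum by $c_r(G,x)$. It satisfies \eqref{lip} as a function of $x$. Fix
$(r,x)$. Choquet's theorem \cite[Theorem 30.13]{K} applies to a finite monotone set function which is continuous along
increasing sequences, and whose value on a compact set is the infimum over its open neighborhoods. It states that
the value on a Borel set is then the supremum over its compact subsets. For compact $K$, Proposition \ref{above}(i)
with $\varphi_n=1\wedge(2-n\,\mathrm{dist}(\cdot,K))^+$ gives $c_r(K,x)=S_r\one_K(x)$. It thus suffices to prove that
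\begin{equation}\label{up}
G_n\uparrow G\quad\Longrightarrow\quad c_r(G,x)\le\sup_nc_r(G_n,x).
\end{equation}

Fix $\eps>0$ and $q\in(0,1)$. Put $r_k:=2^{-k}r$ and $\xi^\alpha_k:=X^{x,\alpha}_{r-r_k}$. We have
$\E|\xi^\alpha_{k+1}-\xi^\alpha_k|^2\le C2^{-k}$. For $M$ large, the set of sequences
\[
\cK:=\{(y_k)_{k\ge0}:\ y_0=x,\ |y_{k+1}-y_k|\le M2^{-k/4}\text{ for all }k\}
\]
therefore satisfies $P(\xi^\alpha\notin\cK)\le\eps$ for all $\alpha$. It is compact in the product topology, and the map
$y\mapsto y_\infty:=\lim y_k$ is continuous on it. All terms of its sequences lie in one ball $B_R$. For
$\cO$ open in $\cK$, set $\bar P(\cO):=\sup_\alpha P(\xi^\alpha\in\cO)$.

\emph{Step 1. For any set $G'\subset\R^d$, the set
\[
\mathcal Z(G'):=\{y\in\cK:\ y_\infty\in G',\ c_{r_k}(G',y_k)\le q\text{ for all }k\}
\]
has open neighborhoods in $\cK$ on which $\bar P$ is arbitrarily small.}

Choose $q<q'<q''<1$. By \eqref{lip}, and by intersecting finitely many open sets, we find open sets
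$O_0\supset O_1\supset\dots\supset G'$ such that $S_{r_k}\one_{O_k}<c_{r_k}(G',\cdot)+q'-q$ on $B_R$. Put
$w_{k,l}(y):=S_{r_l}\one_{O_k}(y_l)$. This is continuous in $y$ and nonincreasing in $k$. By \eqref{semi},
$(w_{k,l}(\xi^\alpha))_{l\ge0}$ is a nonnegative supermartingale. Let $\cO_n$ be the set of $y\in\cK$ for which there
exist $k_0<\dots<k_n$ with
\[
w_{k_i,k_i}(y)<q',\qquad w_{k_i,k_{i+1}}(y)>q'',\qquad 0\le i<n .
\]
This set is open in $\cK$. If $y\in\mathcal Z(G')$, then $w_{k,k}(y)<q'$ for all $k$, and $w_{k,l}(y)\to1$ as
$l\to\infty$ because $y_\infty\in O_k$. Hence $\mathcal Z(G')\subset\cO_n$.

Along $\xi^\alpha$, define stopping times by $l_0:=0$ and
\[
j_i:=\inf\{k\ge l_i:\ w_{k,k}<q'\},\qquad l_{i+1}:=\inf\{l>j_i:\ w_{j_i,l}>q''\}.
\]
On $\{\xi^\alpha\in\cO_n\}$ we have $l_i\le k_i$ for all $i\le n$. Indeed, if $i<n$ and $l_i\le k_i$, then $j_i\le k_i$, so
$w_{j_i,k_{i+1}}\ge w_{k_i,k_{i+1}}>q''$. The maximal inequality for supermartingales, applied on each event
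$\{j_i=k\}$, gives $P(l_{i+1}<\infty)\le(q'/q'')P(l_i<\infty)$. Thus $\bar P(\cO_n)\le(q'/q'')^n$.

\emph{Step 2. Proof of \eqref{up}.} The functions $v_k:=\sup_nc_{r_k}(G_n,\cdot)$ are continuous. For each open
$O\supset G_n$, \eqref{semi} gives $S_{r_k-r_{k+1}}c_{r_{k+1}}(G_n,\cdot)\le S_{r_k}\one_O$. Taking the infimum over $O$,
and then using monotone convergence in $n$, we get $S_{r_k-r_{k+1}}v_{k+1}\le v_k$. So $(v_k(\xi^\alpha_k))_k$ is a
supermartingale, and the open set
\[
\cO':=\{y\in\cK:\ v_k(y_k)>q\text{ for some }k\}
\]
satisfies $\bar P(\cO')\le v_0(x)/q$. The set $\{y\in\cK:y_\infty\in G\}$ is contained in
$\cO'\cup\bigcup_n\mathcal Z(G_n)$. By Step 1, it is contained in an open subset $\cO$ of $\cK$ with
$\bar P(\cO)\le v_0(x)/q+\eps$.

The set $\{y_\infty:y\in\cK\setminus\cO\}$ is compact and disjoint from $G$. Let $O$ be its complement. Since
$X^{x,\alpha}_r=\lim_k\xi^\alpha_k$ a.s., the event $\{X^{x,\alpha}_r\in O\}$ forces $\xi^\alpha\in\cO$ or
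$\xi^\alpha\notin\cK$. Hence $c_r(G,x)\le v_0(x)/q+2\eps$. Let $\eps\to0$ and $q\to1$.
\end{proof}

\subsection{A density theorem}

\begin{definition}
A subset of $\R^d$ is \emph{polar} if it is contained in a Borel set $\cN$ such that
$P(X^{x,\alpha}_r\in\cN)=0$ for all $x\in\R^d$, $\alpha\in\cA$ and $r\in(0,T]$.
\end{definition}

We shall show that $S_s\one_G\to1$ on $G$ as $s\downarrow0$, outside a polar set. We need to know that a path
which ends near $y$ has a fair chance of having been near $y$ slightly earlier. This is a form of the doubling
property of caloric measure, proved by Safonov and Yuan \cite{SY} for local equations. We give a
probabilistic proof which allows jumps.

\begin{lemma}\label{doubling}
Let $\lambda,\Lambda>0$ and $\kappa\in(0,1]$. There are constants $L$ and $C_0$, depending only on
$d,\lambda,\Lambda,\kappa$, with the following property. Suppose that
$dV_s=b_sds+\sigma_sdW_s+\int_\bE\beta_s(e)\tilde N(ds,de)$ on an interval $[s_*,r]$, with predictable
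coefficients such that
\begin{equation}\label{class}
\sigma_s\sigma_s^\top\ge\lambda I,\qquad |\sigma_s|+\|\beta_s\|_\nu\le\Lambda,\qquad
|b_s|\le\frac{\Lambda}{\sqrt{r-s}},\qquad |\beta_s(e)|\le\Lambda\sqrt{r-s}.
\end{equation}
Then, for each $y\in\R^d$, as $\rho\downarrow0$,
\[
P(|V_r-y|\le L\rho)\le C_0\,P\big(|V_r-y|\le L\rho,\ |V_{r-\rho^2}-y|\le\kappa\rho\big)+O(\rho^{d+1}).
\]
\end{lemma}

\begin{proof}
We may take $y=0$. Put $\rho_j:=2^j\rho$ and $s_j:=r-\rho_j^2$ for $0\le j\le n$, where $n$ is the largest
integer with $s_n\ge s_*$. Thus $2^{-n}=O(\rho)$. With $s_{-1}:=r$, define
\[
D_j:=|V_{s_j}|/\rho_j,\qquad \xi_j:=|V_{s_{j-1}}-V_{s_j}|/\rho_j .
\]
Consider the rescaled process $U_s:=V_{s_j+\rho_j^2s}/\rho_j$, on $[0,3/4]$ if $j\ge1$ and on $[0,1]$ if $j=0$. Its jumps
are bounded by $\Lambda$, and its martingale part has variance rate at most $\Lambda^2$. Its drift has total variation at
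most $2\Lambda$, and for $j\ge1$ the drift coefficient is bounded by $2\Lambda$. Applying It\^o's formula to exponentials
of the coordinates, we obtain $M=M(d,\Lambda)\ge1$ such that
\begin{equation}\label{expo}
\E[e^{2\xi_j}|\cF_{s_j}]\le M .
\end{equation}

We next show that for each $K>0$ there is $c_K>0$, depending only on $K,d,\lambda,\Lambda,\kappa$, such that
\begin{equation}\label{ball}
P(D_{j-1}\le\kappa\,|\,\cF_{s_j})\ge c_K\quad\text{on }\{D_j\le K\},\qquad j\ge1 .
\end{equation}
Work conditionally on an event of $\cF_{s_j}$ contained in $\{|U_0|\le K\}$. Let $\zeta$ be the first time when
$|U|\ge K'$. A Girsanov transformation of $W$, with kernel bounded by $(\vartheta K'+2\Lambda)/\sqrt\lambda$, gives a
measure $Q$ under which the drift of $U$ is $-\vartheta U$ before $\zeta$. It\^o's formula for $|U_s|^2$ and for
$e^{2\vartheta s}|U_s|^2$ yields
\[
Q(\zeta\le3/4)\le\frac{K^2+\Lambda^2}{K'^2},\qquad
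\E^Q\big[|U_{3/4}|^2\one_{\zeta>3/4}\big]\le K^2e^{-3\vartheta/2}+\frac{\Lambda^2}{2\vartheta}.
\]
For $K'$ and $\vartheta$ large, we get $Q(|U_{3/4}|\le\kappa/2)\ge1/2$. The density of $Q$ is bounded in $L^2$, and
$D_{j-1}=2|U_{3/4}|$. So \eqref{ball} follows from the Cauchy--Schwarz inequality.

Choose $L>1$ with $Me^{-2(L-1)}\le1/2$. Set $\Omega_0:=\{|V_r|\le L\rho\}$ and $p_0:=P(D_0\le\kappa)$. By \eqref{expo},
\begin{equation}\label{half}
P(\Omega_0,\ D_0\le\kappa)\ge p_0/2 .
\end{equation}
Now choose $K$ with $Me^{-K}\le\min(c_\kappa/2,\,2^{-d-1})$. Using \eqref{ball} once with $K$, and $j-1$ times with
$\kappa$ in place of $K$, we get
\[
P(D_j\le K)\le c_K^{-1}c_\kappa^{-(j-1)}p_0,\qquad 1\le j\le n .
\]
On $\Omega_0$ we have $D_0\le L+\xi_0$ and $D_i\le D_{i-1}/2+\xi_i$. Summing these inequalities gives
$\sum_{i<j}D_i\le2L+2\sum_{i<j}\xi_i$. By \eqref{expo} and Markov's inequality, for $1\le j\le n+1$,
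\[
P\big(\Omega_0,\ D_i>K\text{ for }1\le i<j\,\big|\,\cF_{s_{j-1}}\big)\le e^{2L}M\,(Me^{-K})^{j-1}.
\]
Decompose $\Omega_0$ according to the smallest $j\in\{1,\dots,n\}$ with $D_j\le K$, if there is one. We obtain
\[
P(\Omega_0)\le e^{2L}M\Big(\frac{p_0}{c_K}\sum_{j\ge1}2^{-(j-1)}+2^{-n(d+1)}\Big).
\]
Together with \eqref{half}, this proves the lemma.
\end{proof}

\begin{theorem}[Density theorem]\label{density}
Under Assumptions \ref{H1} and \ref{H2}, for each Borel set $G\subset\R^d$, the set
$\{y\in G:\liminf_{s\downarrow0}S_s\one_G(y)<1\}$ is Borel and polar.
\end{theorem}

\begin{proof}
Fix $R,\eta>0$ and let $\cN:=\{y\in G\cap B_R:\liminf_{s\downarrow0}S_s\one_G(y)<1-2\eta\}$. This set is Borel by
Proposition \ref{above}(ii). Fix $X=X^{x,\alpha}$ and $r\in(0,T]$. It suffices to show that $P(X_r\in\cN)=0$.

By \eqref{semi} and right-continuity, almost surely $S_{r-s}\one_G(X_s)\ge P(X_r\in G|\cF_s)$ for all $s<r$. Since
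$X_r=X_{r-}$ a.s., martingale convergence gives
\begin{equation}\label{levy}
\lim_{s\downarrow0}S_s\one_G(X_{r-s})=1\quad\text{a.s.\ on }\{X_r\in G\}.
\end{equation}

\emph{Step 1. Removal of the large jumps.} Let $s_*\in(0,r)$, let $\bar X$ be the projection of $X$ onto $B_{R+1}$, and
put $\bE_s:=\{\Psi>\sqrt{r-s}\}$. Define $V$ on $[s_*,r]$ by $V_{s_*}:=X_{s_*}$ and
\[
dV_s=\Big(b(\bar X_s,\alpha_s)-\int_{\bE_s}\beta\,d\nu\Big)ds+\sigma(\bar X_s,\alpha_s)dW_s
+\int_{\bE\setminus\bE_s}\beta\,\tilde N(ds,de),
\]
where $\beta=\beta(X_{s-},\alpha_s,e)$. We have $\int_{\bE_s}\Psi\,d\nu\le\|\Psi\|_\nu^2/\sqrt{r-s}$. So \eqref{class} holds
with constants independent of $s_*$. The expected number of atoms $(s,e)$ of $N$ with $s_*<s\le r$ and
$e\in\bE_s$ is $\int\Psi^2\wedge(r-s_*)\,d\nu$, which tends to $0$ as $s_*\uparrow r$. If there is no such atom, then $V=X$
up to and including the first time $s\ge s_*$ when $|X_s|\ge R+1$. If this time occurs and $X_r$ or $V_r$ belongs to
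$\cN$, then $X$ or $V$ oscillates by at least $1$ on $[s_*,r]$. By Doob's inequality, we conclude that
\[
\eps(s_*):=P\big(V\not\equiv X\text{ on }[s_*,r],\text{ and }X_r\in\cN\text{ or }V_r\in\cN\big)\longrightarrow0
\quad\text{as }s_*\uparrow r .
\]

\emph{Step 2. Differentiation of measures.} For $0<\delta<r-s_*$, let $\Omega_\delta$ be the event that
$S_s\one_G(V_{r-s})<1-\eta$ for some $s\in(0,\delta)$. Let $\mu$ be the law of $V_r$, and
$\mu_\delta:=P(V_r\in\cdot\,,\ \Omega_\delta)\le\mu$. Take $\kappa:=1\wedge(\eta/C_{R+1})$. For $y\in\cN$, there are
arbitrarily small $\rho$ with $S_{\rho^2}\one_G(y)<1-2\eta$. For these $\rho$, estimate \eqref{lip} shows that
$\{|V_{r-\rho^2}-y|\le\kappa\rho\}\subset\Omega_\delta$. By Lemma \ref{doubling},
\[
\mu(y+B_{L\rho})\le C_0\,\mu_\delta(y+B_{L\rho})+O(\rho^{d+1}).
\]
By Besicovitch's differentiation theorem \cite[Theorem 2.12]{M}, for $\mu$-a.e.\ $y$ the ratio
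$\mu_\delta(y+B_\rho)/\mu(y+B_\rho)$ tends to $\frac{d\mu_\delta}{d\mu}(y)$, and $\rho^d/\mu(y+B_\rho)$ has a finite limit.
Hence $d\mu_\delta/d\mu\ge1/C_0$ $\mu$-a.e.\ on $\cN$, so that
\[
P(V_r\in\cN)\le C_0\,P(V_r\in\cN,\ \Omega_\delta).
\]
Let $\delta\downarrow0$. By \eqref{levy}, we get $P(V_r\in\cN)\le C_0\,\eps(s_*)$, and so
$P(X_r\in\cN)\le(C_0+1)\eps(s_*)$. As $C_0$ does not depend on $s_*$, it remains to let $s_*\uparrow r$.
\end{proof}

\section{Nonlinear HJB variational inequalities with Borel terminal data}\label{sec5}

In this section and in the Appendix we make the following hypothesis. Nondegeneracy is used only in
Section \ref{sec52}.

\begin{assumption}\label{H3}
The function $h$ is continuous, and $f$ is uniformly continuous on bounded sets.
\end{assumption}

In view of Assumption \ref{H1}, the condition on $f$ only concerns the time variable. For $\phi\in C^{1,2}$ and
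$a\in\bA$, put $B^a\phi(t,x):=\phi(t,x+\beta(x,a,\cdot))-\phi(t,x)\in L^2_\nu$ and
\begin{align*}
\cH^a\phi:={}&\partial_t\phi+b\cdot D\phi+\tfrac12\mathrm{tr}(\sigma\sigma^\top D^2\phi)
+\int_\bE\big(B^a\phi-\beta\cdot D\phi\big)d\nu\\
&+f(a,t,x,\phi,\sigma^\top D\phi,B^a\phi),
\end{align*}
where the coefficients are evaluated at $(x,a)$. This expression is continuous in $(a,t,x)$. The HJBVI is
\begin{equation}\label{hjb}
\min\Big(v-h,\ -\max_{a\in\bA}\cH^av\Big)=0\qquad\text{on }[0,T)\times\R^d .
\end{equation}

\begin{definition}
All sub- and supersolutions are required to have polynomial growth in $x$, uniformly in $t$.

$\bullet$ A u.s.c.\ function $w$ is a (viscosity) \emph{subsolution} if $\max_a\cH^a\phi(t,x)\ge0$ whenever $t<T$,
$\phi\in C^{1,2}$, $\phi\ge w$ and $\phi(t,x)=w(t,x)>h(t,x)$.

$\bullet$ An l.s.c.\ function $v$ is a (viscosity) \emph{supersolution} if $v\ge h$ for $t<T$, and
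$\max_a\cH^a\phi(t,x)\le0$ whenever $t<T$, $\phi\in C^{1,2}$, $\phi\le v$ and $\phi(t,x)=v(t,x)$.

A \emph{solution} is both a sub- and a supersolution. The same terms are used with $T$ replaced by $r\le T$.
\end{definition}

\subsection{Some preliminary results}

We begin with the behavior of the value function near the horizon.

\begin{lemma}\label{near}
Let $0<r\le T$ and let $\mathcal C$ be a family of Borel functions with a common polynomial bound. As $\delta\downarrow0$,
\[
e_\delta:=\sup_{\varphi\in\mathcal C}\big|\cU_r[\varphi](r-\delta,\cdot)-S_\delta(\varphi\vee h(r,\cdot))\big|
\longrightarrow0\quad\text{tamely}.
\]
\end{lemma}

\begin{proof}
By \eqref{short}, we may replace the nonlinear expectation by $\E$. Put $\hat\varphi:=\varphi\vee h(r,\cdot)$. For any
control and any stopping time, the reward is at most
\[
\hat\varphi(X_\delta)+\sup_{s\le\delta}|h(r-\delta+s,X_s)-h(r,X_\delta)|.
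\]
By \eqref{moments} and the continuity of $h$, the expectation of the last term tends to $0$ tamely, uniformly in
$\alpha$. Conversely, fix $\alpha$. As $X_\delta=X_{\delta-}$ a.s., there are events $\Omega_j\in\cF_{\delta-1/j}$ whose
indicators converge in probability to that of $\{h(r,X_\delta)>\varphi(X_\delta)\}$. The rewards at the stopping times
$\delta-\one_{\Omega_j}/j$ then converge to $\hat\varphi(X_\delta)$ in $L^1$.
\end{proof}

The next statement is \cite[Theorem 4.4]{DQS} in our setting. We include the short argument.

\begin{proposition}\label{env}
The envelope $u^*$ is a subsolution and the envelope $u_*$ is a supersolution of \eqref{hjb}.
\end{proposition}

\begin{proof}
Let $\phi\ge u^*$, with equality at $z_0=(t_0,x_0)$, $t_0<T$. Suppose that $\phi(z_0)>h(z_0)$ and
$\max_a\cH^a\phi(z_0)<0$. Add to $\phi$ a small positive multiple of $|z-z_0|^2$. We then find $\eta>0$ and an open ball
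$\mathcal V$ centered at $z_0$, with closure in $\{t<T\}$, such that
\[
\max_a\cH^a\phi\le0\ \text{ and }\ \phi\ge h+\eta\ \text{ in }\mathcal V,\qquad \phi\ge u+\eta\ \text{ outside }\mathcal V.
\]
Take $z_j=(t_j,x_j)\to z_0$ with $u(z_j)\to\phi(z_0)$. Let $\theta^\alpha$ be the exit time of
$(t_j+s,X^{x_j,\alpha}_s)$ from $\mathcal V$. Apply It\^o's formula to $\phi$ up to $\tau\wedge\theta^\alpha$, and then BSDE comparison.
This shows that $\phi(z_j)$ exceeds each quantity under the suprema in Theorem \ref{DPP} by at least $e^{-CT}\eta$. Hence
$\phi(z_j)\ge u(z_j)+e^{-CT}\eta$, which is impossible for large $j$.

Next, $u_*\ge h$ for $t<T$. Let $\phi\le u_*$, with equality at $z_0$, and suppose that $\cH^a\phi(z_0)>0$ for some $a$.
In the same way we may assume that $\cH^a\phi\ge0$ in $\mathcal V$ and $\phi\le u-\eta$ outside $\mathcal V$. Take $z_j\to z_0$ with
$u(z_j)\to\phi(z_0)$. Theorem \ref{DPP}, with the constant control $a$ and $\tau=T-t_j$, gives
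$u(z_j)\ge\phi(z_j)+e^{-CT}\eta$. This is again impossible.
\end{proof}

\begin{proposition}[Comparison principle]\label{comp}
Let $w$ be u.s.c.\ and $v$ be l.s.c.\ on $[0,r]\times\R^d$. If $w$ is a subsolution and $v$ a supersolution for
$t<r$, and $w(r,\cdot)\le v(r,\cdot)$, then $w\le v$.
\end{proposition}

The proof is given in the Appendix.

\begin{corollary}\label{contdata}
Let $\varphi\ge h(r,\cdot)$ be continuous, with polynomial growth. Then $\cU_r[\varphi]$ is continuous on
$[0,r]\times\R^d$. It lies above each subsolution $w$ on this set with $w(r,\cdot)\le\varphi$, and below each
supersolution $v$ on this set with $v(r,\cdot)\ge\varphi$.
\end{corollary}

\begin{proof}
By Lemma \ref{near}, both envelopes of $\cU_r[\varphi]$ are equal to $\varphi$ at time $r$. Apply Propositions \ref{env}
and \ref{comp} with horizon $r$.
\end{proof}

\subsection{Characterization of the value function}\label{sec52}

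Write $\hat g:=g\vee h(T,\cdot)$. For a function $v$ on $[0,T)\times\R^d$, consider the terminal inequality at the
point $x$:
\begin{equation}\label{term}
\liminf_{t\uparrow T}v(t,x)\ge g(x).
\end{equation}
Let $\mathcal S^-(g)$ be the set of subsolutions $w$ which are u.s.c.\ on $[0,T]\times\R^d$ and satisfy
$w(T,\cdot)\le\hat g$. Let $\mathcal S^+(g)$ be the set of supersolutions which are continuous on $[0,T)\times\R^d$ and
satisfy \eqref{term} at every $x\in\R^d$.

\begin{theorem}[Characterization for Borel terminal rewards]\label{main}
Suppose that Assumptions \ref{H1}, \ref{H2} and \ref{H3} hold and that $g$ is Borel. Then, on $[0,T)\times\R^d$:
\begin{itemize}
\item[(i)] $u$ is a continuous viscosity solution of \eqref{hjb}, and it satisfies \eqref{term} outside a polar set;
\item[(ii)] $u$ is the smallest continuous supersolution which satisfies \eqref{term} outside a polar set;
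\item[(iii)] $\displaystyle u=\sup_{w\in\mathcal S^-(g)}w=\inf_{v\in\mathcal S^+(g)}v$.
\end{itemize}
\end{theorem}

\begin{proof}
For Borel $\varphi$ of polynomial growth, write $u^\varphi:=\cU_T[\varphi]$ and $\hat\varphi:=\varphi\vee h(T,\cdot)$.

\emph{Step 1. Continuity.} By Proposition \ref{above}(ii), the function
$\varphi_\delta:=S_\delta\hat\varphi\vee h(T-\delta,\cdot)$ is continuous. Since $u^\varphi\ge h$ for $t<T$, Lemma \ref{near} gives
$|u^\varphi(T-\delta,\cdot)-\varphi_\delta|\le e_\delta$. By Theorem \ref{DPP} and \eqref{stab},
\begin{equation}\label{approx}
u^\varphi=\lim_{\delta\downarrow0}\,\cU_{T-\delta}[\varphi_\delta].
\end{equation}
The convergence is locally uniform on $[0,T)\times\R^d$, and uniform over functions $\varphi$ with a common
polynomial bound. By Corollary \ref{contdata}, $u^\varphi$ is thus continuous for $t<T$. By Proposition \ref{env}, it is a solution.
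We record two more consequences of \eqref{approx}, valid for $t<T$.
\begin{itemize}
\item[(a)] $u^\varphi=u^{\hat\varphi}$.
\item[(b)] If continuous functions $\varphi^n$ with a common polynomial bound decrease to $\varphi$, then
$u^{\varphi^n}\to u^\varphi$. Indeed, $(\varphi^n)_\delta\to\varphi_\delta$ tamely for each $\delta$, by Proposition \ref{above}(i).
\end{itemize}

\emph{Step 2. The terminal inequality.} Let $\cN$ be the union of the exceptional sets of Theorem \ref{density} for
the sets $G_c:=\{g>c\}$, $c\in\mathbb Q$. It is Borel and polar. Let $x\notin\cN$ and let $c<g(x)$ be rational. By the
Cauchy--Schwarz inequality and \eqref{moments},
\[
S_\delta\hat g(x)\ge c-C_{x,c}\big(1-S_\delta\one_{G_c}(x)\big)^{1/2},
\]
and the right-hand side tends to $c$ as $\delta\downarrow0$. By Lemma \ref{near}, $u$ satisfies \eqref{term} at $x$. This
proves (i).

\emph{Step 3. Minimality.} Let $v$ be a continuous supersolution satisfying \eqref{term} outside a polar set. Fix
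$0<t<T$, $x\in\R^d$, $\alpha\in\cA$ and $\tau\in\cT_t$. For $0<\delta<t$, we shift both the initial time and the horizon by
$-\delta$. This does not change the state process $X=X^{x,\alpha}$. By Corollary \ref{contdata},
$v\ge\cU_{T-\delta}[v(T-\delta,\cdot)]$ on $[0,T-\delta]\times\R^d$. Hence
\[
v(t-\delta,x)\ge\cE^{t-\delta,x,\alpha}_{0,\tau}[\xi_\delta],\qquad
\xi_\delta:=h(t-\delta+\tau,X_\tau)\one_{\tau<T-t}+v(T-\delta,X_{T-t})\one_{\tau=T-t}.
\]
Put $\xi:=\bar h(t+\tau,X_\tau)$. As $X_{T-t}$ almost surely avoids the polar set, $\liminf_{\delta\downarrow0}\xi_\delta\ge\xi$ a.s.
By dominated convergence, $\xi_\delta\wedge\xi\to\xi$ in $L^2$. Monotonicity and \eqref{cont} now give
$v(t,x)\ge J(t,x,\alpha,\tau)$. So $v\ge u$ for $0<t<T$, and also for $t=0$ by continuity. This proves (ii), and shows that
$u\le v$ for all $v\in\mathcal S^+(g)$.

\emph{Step 4. Approximation from above.} Fix $(t,x)$ with $t<T$, and $\eps>0$. By Theorem \ref{outer}, there is an
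open set $O\supset\cN$ with $S_{T-t}\one_O(x)\le\eps$. Let $\varphi:=\varpi$ on $O$ and $\varphi:=g$ elsewhere, so that
$\varphi\ge g$. By Step 1, $v:=u^\varphi$ is a continuous solution. As $v\ge u$, it satisfies \eqref{term} outside $\cN$. At a
point $y\in O$ the function $\varphi$ is continuous, so Lemma \ref{near} gives
$\lim_{s\uparrow T}v(s,y)=\hat\varphi(y)\ge g(y)$. Thus $v\in\mathcal S^+(g)$. By \eqref{stab} and the Cauchy--Schwarz inequality,
\[
v(t,x)-u(t,x)\le C\big(S_{T-t}(\varpi^2\one_O)(x)\big)^{1/2}\le C\varpi(x)\,\eps^{1/4}.
\]
This proves that $u$ is the infimum of $\mathcal S^+(g)$.

\emph{Step 5. Approximation from below.} Let $w\in\mathcal S^-(g)$. The u.s.c.\ function $\varphi:=w(T,\cdot)$ is the decreasing
limit of continuous functions $\varphi^n$ with a common polynomial bound. Corollary \ref{contdata}, applied to
$\varphi^n\vee h(T,\cdot)$, together with (a), gives $w\le u^{\varphi^n}$ for $t<T$. By (b) and (a), it follows that
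$w\le u^\varphi\le u^{\hat g}=u$ for $t<T$.

Conversely, fix $(t,x,\alpha,\tau)$ with $t<T$, and $\eps>0$. By Lusin's theorem, $g$ is continuous on compact sets $K$
with $P(X_{T-t}\notin K)$ arbitrarily small. The function $\varphi$ equal to $g$ on $K$ and to $-\varpi$ elsewhere is u.s.c.,
and $\varphi\le g$. By stability, $K$ can be chosen so that $u^\varphi(t,x)\ge J(t,x,\alpha,\tau)-\eps$. Define $w:=u^\varphi$ before time
$T$ and $w(T,\cdot):=\hat\varphi$. Since $\hat\varphi$ is u.s.c., \eqref{moments} gives
$\limsup S_\delta\hat\varphi(y')\le\hat\varphi(y)$ as $(\delta,y')\to(0,y)$. By Lemma \ref{near} and Step 1, $w$ is u.s.c.\ on
$[0,T]\times\R^d$ and belongs to $\mathcal S^-(g)$. This completes the proof of (iii).
\end{proof}

\begin{remark}
The classes $\mathcal S^\pm(g)$ depend only on the equation and on $g$. Hence two problems which satisfy the
hypotheses of Theorem \ref{main} and have the same HJBVI have the same value for every Borel terminal reward. If $g$ is u.s.c., then
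Step 5 with $\varphi=g$ shows that $u^*$ is the largest element of $\mathcal S^-(g)$. This is a characterization
of $u^*$ of the kind sought in \cite[Remark 4.5]{DQS}.

In \eqref{term} the point $x$ is kept fixed. We do not claim (iii) with the lower limit taken over
$(t,y)\to(T,x)$. Note also that Step 3 uses the time-independence of $b$, $\sigma$ and $\beta$, and that, unlike
Theorem \ref{DPP}, Theorem \ref{main} requires $h$ to be continuous.
\end{remark}

\subsection{A counterexample in the degenerate case}

\begin{proposition}\label{counter}
There are two scalar problems with $\sigma=0$, satisfying Assumptions \ref{H1} and \ref{H3} and the hypotheses of
\cite{DQS}, which have the same HJBVI and the same bounded u.s.c.\ terminal reward, but different envelopes $u^*$
on $[0,T)\times\R$.
\end{proposition}

\begin{proof}
Take $T=1$, $\nu=\delta_1$, $\sigma=f=h=0$ and $g=\one_{\{10\}}$. With $\psi(x):=1\wedge(4-x)^+$, let
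$b(x,a):=(a+10)\psi(x)$ and $\beta(x,a,e):=10\psi(x)$. The state equation is
\[
dX_s=\alpha_s\psi(X_s)ds+10\psi(X_{s-})dN_s ,
\]
where $N$ is a Poisson process of rate $1$. As $\cH^a$ is affine in $a$, the sets $\bA=\{-1,1\}$ and
$\bA=[-1,1]$ give the same HJBVI.

Let $|x|<1$ and let $\zeta$ be the first jump time. Before $\zeta\wedge1$, the state stays in $(-2,2)$ and moves with
velocity $\alpha_s$. If $\zeta\le1$, it then remains at $X_{\zeta-}+10$. Since $g\ge h=0$, early stopping is of no use. Therefore
\[
u(t,x)=\sup_\alpha P(\zeta\le1-t,\ X_{\zeta-}=0)=\sup_\alpha\E\int_0^{\zeta\wedge(1-t)}\one_{X_s=0}\,ds .
\]
The derivative of a Lipschitz path vanishes almost everywhere on each of its level sets. For $\bA=\{-1,1\}$ we thus get
$u=u^*=0$ on $[0,1]\times(-1,1)$. For $\bA=[-1,1]$, the control $\alpha=0$ gives $u(t,0)=1-e^{-(1-t)}$, which is positive for $t<1$.
\end{proof}

\appendix
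\section{Appendix}

We prove Proposition \ref{comp} by doubling the variables, as in \cite{CIL} and, for nonlocal equations,
\cite{BBP,JK}. We give the details because $f$ depends on the whole function $B^a\phi\in L^2_\nu$. Four facts will be used.

\begin{itemize}
\item[(F1)] If $k\le k'$ in $L^2_\nu$ and $k'-k$ is $\nu$-integrable, then
$f(\cdot,k)\le f(\cdot,k')+\int(k'-k)d\nu$. This holds because $\gamma\ge-1$.
\item[(F2)] A test function at $(t,x)$ need only lie above $w$ (or below $v$) in a neighborhood of
$\{t\}\times(x+B_{\|\beta\|_\infty})$, since it can be modified elsewhere.
\item[(F3)] If a continuous function $\psi$ has a second order expansion at $z$, there are smooth functions $\phi_j$ with
$\psi\le\phi_j\le\psi+|\cdot-z|^2/j$. Indeed, write $\psi$ as a quadratic polynomial plus $|\cdot-z|^2\omega$, with
$\omega$ continuous and $\omega(z)=0$. Then replace $\omega$ by a smooth function between $\omega$ and $\omega+1/j$.
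\item[(F4)] A locally semiconvex function $F$ has a second order expansion almost everywhere (Alexandrov). If
$F(z)/|z|\to-\infty$ at infinity, the global maximum points of the functions $F-\ell$, with $\ell$ linear and
$|\ell|\le\eps$, form a set of positive measure (Jensen: $DF$ is Lipschitz on this set and maps it onto a ball).
See \cite[Appendix]{CIL}.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{comp}]
Let $\chi(t,x):=e^{-\mu t}(1+|x|^2)^q$, where $2q$ exceeds the growth exponents of $w$ and $v$, and where $\mu>0$ will be
chosen at the end. Suppose that $\sup(w-v)>0$. Then $\eta:=\max\,(w-v)/(2\chi)$ is attained and positive.

\emph{Step 1. Penalization.} Put $\Gamma_n(x):=(n^2|x|^2+n^{-2})^{1/2}$. We have
\begin{equation}\label{gam}
n|x|\le\Gamma_n(x),\qquad |D\Gamma_n|\le n,\qquad
\Gamma_n(x+y)-\Gamma_n(x)-D\Gamma_n(x)\cdot y\le\frac{n^2|y|^2}{2\Gamma_n(x)} .
\end{equation}
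Define
\begin{align*}
\Theta(t,x,s,y)&:=\eta\chi(t,x)+\eta\chi(s,y)+\Gamma_n(x-y),\\
M_n(t,x,y)&:=w(t,x)-v(t,y)-\Theta(t,x,t,y).
\end{align*}
Since $\max M_n\ge-1/n$, all maximum points $(\hat t_n,\hat x_n,\hat y_n)$ lie in a fixed set $[0,r]\times B_R\times B_R$, and
$|\hat x_n-\hat y_n|\le C/n$. Recall that $w-v\le2\eta\chi$. By semicontinuity, along any subsequence on which the maximum
points converge, say to $(\bar t,\bar x,\bar x)$,
\begin{equation}\label{lim}
\Gamma_n(\hat x_n-\hat y_n)\to0,\qquad
w(\hat t_n,\hat x_n)-v(\hat t_n,\hat y_n)\to(w-v)(\bar t,\bar x)=2\eta\chi(\bar t,\bar x)>0 .
\end{equation}
In particular $\bar t<r$. As $v\ge h$ and $h$ is continuous, for $n$ large every maximum point satisfies
$\hat t_n<r$ and $w(\hat t_n,\hat x_n)>h(\hat t_n,\hat x_n)$. Fix such an $n$.

\emph{Step 2. Regularization.} Let $Q:=[0,r]\times B_{R+\|\beta\|_\infty+1}$. For $z\in\R^{1+d}$, set
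\[
w^\eps(z):=\max_{z'\in Q}\{w(z')-|z-z'|^2/\eps\},\qquad v_\eps(z):=\min_{z'\in Q}\{v(z')+|z-z'|^2/\eps\}.
\]
Write $z_i=(t_i,x_i)$, and let $\Theta_\eps:=\Theta(z_1,z_2)+(t_1-t_2)^2/\eps+\ell(z_1,z_2)$, with $\ell$ linear and
$|\ell|\le\eps$. By (F4), we can choose $\ell$ so that $w^\eps(z_1)-v_\eps(z_2)-\Theta_\eps$ has a global maximum at a
point $(z_1,z_2)$ where $w^\eps$ and $v_\eps$ have second order expansions. Let $z_i'=(t'_i,x'_i)\in Q$ realize
$w^\eps(z_1)$ and $v_\eps(z_2)$. By the usual penalization lemma \cite[Proposition 3.7]{CIL}, along a sequence $\eps\to0$,
\[
z_1,z_1'\to(\hat t_n,\hat x_n),\quad z_2,z_2'\to(\hat t_n,\hat y_n),\quad
w(z_1')\to w(\hat t_n,\hat x_n),\quad v(z_2')\to v(\hat t_n,\hat y_n),
\]
for some maximum point of $M_n$. So for small $\eps$ we have $t'_1,t'_2<r$ and $w(z'_1)>h(z'_1)$.

For $a\in\bA$, let $b_i,\sigma_i,\beta_i$ be the coefficients at $(x'_i,a)$. Put $\psi_1:=w^\eps$, $\psi_2:=v_\eps$,
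$y_1:=w(z'_1)$, $y_2:=v(z'_2)$, $p_i:=D\psi_i(z_i)$ and $k_i:=\psi_i(t_i,x_i+\beta_i)-\psi_i(z_i)$. Define
\begin{align*}
I_i(k):={}&\partial_t\psi_i(z_i)+b_i\cdot p_i+\tfrac12\mathrm{tr}\big(\sigma_i\sigma_i^\top D^2\psi_i(z_i)\big)\\
&+\int_\bE(k-p_i\cdot\beta_i)d\nu+f(a,t'_i,x'_i,y_i,\sigma_i^\top p_i,k).
\end{align*}
Let $\phi_j$ be given by (F3) for $w^\eps$ at $z_1$. The function $\phi_j(\cdot+z_1-z'_1)+|z_1-z'_1|^2/\eps$ lies above
$w$ on $Q$ and touches it at $z'_1$. By (F2) it can be used as a test function. We argue in the same way for $v$, and let
$j\to\infty$, the convergence being uniform in $a$. This gives an $a\in\bA$ for which
\[
I_1(k_1)\ge-\eps,\qquad I_2(k_2)\le0 .
\]

\emph{Step 3. The nonlocal terms.} Let $\varrho$, $\varrho_1$ and $\varrho_2$ be the increments of $\Theta_\eps$ when
$(x_1,x_2)$ is moved by $(\beta_1,\beta_2)$, $(\beta_1,0)$ and $(0,\beta_2)$ respectively. By maximality,
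$k_1-k_2\le\varrho$, $k_1\le\varrho_1$ and $k_2\ge-\varrho_2$. So the function $k:=\min(k_2,\varrho_1-\varrho)$ satisfies
\[
k\le k_2,\qquad k_1\le k+\varrho,\qquad |k|\le|\varrho_2|\vee|\varrho_1-\varrho|\le C_n\Psi ,
\]
with $C_n$ independent of $\eps$. We have $p_1=D_{x_1}\Theta_\eps$ and $p_2=-D_{x_2}\Theta_\eps$. Hence $k_2$ and $k$ differ
from $p_2\cdot\beta_2$ by $O(\Psi^2)$, and $k_1$ and $k+\varrho$ differ from $p_1\cdot\beta_1$ by $O(\Psi^2)$. We may therefore
apply (F1), which gives
\begin{equation}\label{diff}
I_1(k+\varrho)-I_2(k)\ge-\eps .
\end{equation}

\emph{Step 4. Conclusion.} We bound the left-hand side of \eqref{diff} from above. Put
\[
\bar\chi:=\eta\chi(z_1)+\eta\chi(z_2),\qquad \Delta:=|x'_1-x'_2|,\qquad
A:=\bar\chi+n\Delta+\frac{n^2\Delta^2}{\Gamma_n(x_1-x_2)} .
\]
The time derivatives contribute $(\partial_{t_1}+\partial_{t_2})\Theta_\eps=-\mu\bar\chi+O(\eps)$. At the maximum point,
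$\mathrm{diag}(D^2\psi_1,-D^2\psi_2)\le D^2_{(x_1,x_2)}\Theta$. So the drift, diffusion and integral terms contribute at most
\[
b_1\cdot p_1-b_2\cdot p_2+\tfrac12\mathrm{tr}\Big[\binom{\sigma_1}{\sigma_2}\binom{\sigma_1}{\sigma_2}^{\!\top}
D^2_{(x_1,x_2)}\Theta\Big]+\int_\bE(\varrho-p_1\cdot\beta_1+p_2\cdot\beta_2)d\nu\le CA+o(1)
\]
as $\eps\to0$. For the terms coming from $\chi$, we used the linear growth of $b$ and $\sigma$ and the bounds on $\beta$. For
those coming from $\Gamma_n$, we used \eqref{gam} and the Lipschitz conditions. For the same reasons,
$|\sigma_1^\top p_1-\sigma_2^\top p_2|+\|\varrho\|_\nu\le CA+o(1)$. The arguments of $f$ stay bounded as $\eps\to0$, and
$t'_1-t'_2\to0$. By Assumptions \ref{H1}(ii) and \ref{H3}, the two values of $f$ thus differ by at most
$CA+C|y_1-y_2|+o(1)$. In all these bounds, $C$ does not depend on $\mu$, $\eta$, $n$ or $\eps$.

Letting $\eps\to0$ in \eqref{diff} and using \eqref{gam}, we obtain
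\[
(\mu-C)\,\eta\big(\chi(\hat t_n,\hat x_n)+\chi(\hat t_n,\hat y_n)\big)
\le C\,\Gamma_n(\hat x_n-\hat y_n)+C\,|w(\hat t_n,\hat x_n)-v(\hat t_n,\hat y_n)| .
\]
By \eqref{lim}, letting $n\to\infty$ gives $\mu\le2C$. Choosing $\mu>2C$ yields a contradiction.
\end{proof}

\end{document}
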